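# Sharp Running-Time Tails for Gauss–Seidel Proportional Fair Allocation in Parallel Gaussian Broadcast Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—Proportional fair rates for the parallel Gaussian broadcast channel can be computed by adjusting the weights of a weighted sum rate subroutine one at a time. For exact updates and channel-independent initial weights, it is shown that the expected number of updates under independent Rayleigh fading is infinite. This holds for two or more users, and for any number of channels, power, accuracy, and update order. The benefit of updating blocks of weights is then determined. Suppose that every set of $b$ users lies in an allowed block, but some set of $b+1$ users does not. For fixed system parameters, small $\epsilon$, and $t\ge\ln(1/\epsilon)$, cyclic updating fails to reach accuracy $\epsilon$ within $t$ updates with probability $\Theta((\ln(1/\epsilon)/t)^b)$. No update order improves this by more than a constant factor. The proofs represent the subroutine by a resistor network. The same representation shows that, when the users far outnumber the channels, round-robin updating from small weights is asymptotically slow on almost every channel.**

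***Index Terms*—Average-case complexity, broadcast channel, dual decomposition, Gauss–Seidel algorithm, proportional fairness.**

## I. Introduction

Weighted sum rate maximization is well understood for many multiuser channels, so it is a natural building block for fair resource allocation. Ng, Shum, Sung, and Lok [1] place it below an upper layer that minimizes a dual function over one weight at a time. They prove convergence without giving a rate. In their simulations of proportional fairness on the parallel Gaussian broadcast channel (BC) [2] with Rayleigh fading, a typical run is faster than the subgradient method of [3] and raises the minimum rate early. We ask what can be guaranteed in this model, and how much is gained by choosing a better update order or by updating several weights together.

Block Gauss–Seidel methods have general convergence theorems [4] and rate bounds [5], [6]. Their worst-case behavior is studied in [7] and [8] over classes in which the objective can be designed freely. Such results do not say whether a physical channel produces a slow instance, or how often. The closest precedents known to us are the "price wars" of auction algorithms [9], in which nearly indifferent bidders raise prices in tiny steps, and Kostlan's analysis of the power method [10], whose mean running time on random matrices is infinite because of small eigenvalue gaps.

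We show that users with nearly equal gains on one channel wage a price war, and that this effect determines the order of the tail of the running time. If $b$ is the largest number such that any $b$ weights can be updated together, the tail exponent is exactly $b$. The algorithm of [1] has $b=1$, and so does every partition of the users into two or more disjoint blocks. All of these have infinite mean running time. A finite mean requires overlapping blocks that cover every pair of users, and a finite variance requires covering every triple. These statements concern exact updates from fixed initial weights. The lower bounds allow the order of the updates to depend on all the gains.

We borrow three techniques. They are the comparison argument for M-functions [11], the use of an $\ell_1$ residual as in matrix scaling [12], and the Perron–Frobenius analysis of linear Gauss–Seidel iterations [13].

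Section II formulates the problem and gives a two-user example. Section III proves the tail law. Section IV treats typical channels with many users.

## II. Problem Formulation and Motivating Example

There are $N\ge2$ users, $K\ge1$ channels, total power $P$, and unit noise variance. The gains $g_{n,j}$ are positive and distinct within each channel. By *Rayleigh fading*, we mean that they are independent exponential variables of mean one, held fixed while the algorithm runs. Define

$$a_{n,j}\triangleq\frac1{g_{n,j}},\qquad \gamma_{n,j}\triangleq\frac{P}{a_{n,j}+P},\qquad d_{nm}\triangleq\min_j|\gamma_{n,j}-\gamma_{m,j}|.$$

Rates are in nats unless stated otherwise, and vector inequalities are componentwise. We write $\mathbf 1_V$ for the indicator vector of a set $V$.

For $\boldsymbol\mu\succ\mathbf0$, let $h(\boldsymbol\mu)$ be the maximum of $\boldsymbol\mu\cdot\mathbf R$ over the capacity region $\mathcal C$. The maximizer $\mathbf R^*(\boldsymbol\mu)$ is unique and continuous [1]. The utility is $U(\mathbf R)=\sum_n\ln R_n$, and the dual function is

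$$q(\boldsymbol\mu)=h(\boldsymbol\mu)-\sum_n\ln\mu_n-N.$$

In [1], the auxiliary rates are confined to a box. If its sides exceed the single-user capacities, the box changes neither the signs of the partial derivatives nor the updates.

We use the variables $x_n\triangleq\ln\mu_n$, in which $h$ and $q$ are also convex. Put $s_n\triangleq\mu_nR_n^*(\boldsymbol\mu)$. Then

$$\frac{\partial q}{\partial x_n}=s_n-1,\qquad h=\sum_ns_n,\qquad \mathbf s(\mathbf x+y\mathbf1)=e^y\mathbf s(\mathbf x).\tag{1}$$

Optimal quantities carry a superscript $\circ$. Thus $\mathbf s(\mathbf x^\circ)=\mathbf1$ and $R_n^\circ=1/\mu_n^\circ$. If $C_n$ is the single-user capacity of user $n$, then

$$h\ge\mu_nC_n\ge\mu_n\gamma_{n,j},\qquad\text{and hence}\qquad C_n/N\le R_n^\circ\le C_n.\tag{2}$$

An *update* of a block $S$ of users minimizes $q$ over the weights in $S$. Its result is unique and is characterized by $s_n=1$ for all $n\in S$.

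Let $\mathcal F$ be a family of proper subsets of the users that covers all users. Its *index* $b\in\{1,\dots,N-1\}$ is the largest integer such that every set of $b$ users lies in a member of $\mathcal F$. A *schedule* is any sequence of blocks from $\mathcal F$, possibly randomized and dependent on the gains. A *cyclic* schedule repeats a *sweep* that uses each block once. The round-robin algorithm of [1] is the cyclic schedule of singletons.

Let $\boldsymbol\mu(t)$ be the weights after $t$ updates, and define

$$T_\epsilon\triangleq\min\{t\ge1:\ U(\mathbf R^*(\boldsymbol\mu(t)))\ge U^\circ-\epsilon\}.$$

This definition credits the algorithm with its best iterate, as in [1].

To see why $T_\epsilon$ can be large, take $N=2$, $K=P=1$, and gains $1$ and $1/(1+\delta)$. Measure rates in bits, and start from unit weights. User 1 gets the whole channel, with rate $1$, when $\mu_1\ge\mu_2$. User 2 gets it, with rate at least $1/(1+\delta)$, when $\mu_2\ge(1+\delta)\mu_1$.

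If both weights are at most $M\ge1$, the next sweep therefore gives $\mu_1\le M$ and $\mu_2\le(1+\delta)M$. During the first $k$ sweeps, the user just updated has rate at least $(1+\delta)^{-k}$, which leaves at most $k\delta$ for the other. With $\delta=10^{-4}$, the minimum rate is at most $0.05$ for 1000 updates, although both fair rates exceed $0.49$.

## III. Running Time Under Rayleigh Fading

### A. Resistor Network Representation

We use the solution of the weighted sum rate problem stated as Theorem 8 in the Appendix. It gives each user an interval of power levels in each channel, called a *layer*, which may be empty. Write $\rho_n\triangleq1/\mu_n$. The nonempty layers of a channel appear in order of increasing $a_{n,j}$ and decreasing $\rho_n$.

Call $\boldsymbol\mu$ *regular* if the set of nonempty layers is constant near $\boldsymbol\mu$. The weights giving any one such set form a semialgebraic set. By Theorem 9, the irregular weights lie in the zero set of a nonzero polynomial. Consequently, almost every translate of a segment in $\mathbf x$ contains only finitely many irregular points. Whenever we integrate along a segment, we use these translates and pass to the limit by continuity.

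Let $e_{nm}$ count the channels in which users $n$ and $m$ have adjacent nonempty layers. Let $k_n$ count those in which user $n$ has the last nonempty layer. For $n\ne m$, define the *conductance*

$$\kappa_{nm}\triangleq\frac{e_{nm}}{|\rho_n-\rho_m|}+\frac{k_n\mu_n\,k_m\mu_m}{\sum_lk_l\mu_l},\tag{3}$$

where the first term is zero if $e_{nm}=0$. At the optimum, adjacent users are thus joined by a resistance equal to the difference of their rates.

*Proposition 1:* At a regular point, $0\le\kappa_{nm}\le2Kh/d_{nm}$ and

$$ds_n=s_n\,dx_n+\sum_{m\ne n}\kappa_{nm}(dx_n-dx_m).\tag{4}$$

For arbitrary $\mathbf x$ and $\mathbf x'=\mathbf x+\mathbf v$, let $H=\max\{h(\mathbf x),h(\mathbf x')\}$, and let $\bar s_n$ be the average of $s_n$ over the segment between them. There are symmetric $\bar\kappa_{nm}\in[0,2KH/d_{nm}]$ such that, with $f_{nm}\triangleq\bar\kappa_{nm}(v_n-v_m)$,

$$s_n(\mathbf x')-s_n(\mathbf x)=\bar s_nv_n+\sum_{m\ne n}f_{nm},\tag{5}$$

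$$q(\mathbf x)-q(\mathbf x')+\nabla q(\mathbf x')\cdot\mathbf v\ \ge\ \sum_{n<m}\frac{d_{nm}f_{nm}^2}{4KH}.\tag{6}$$

*Proof:* We omit the channel index. Suppose that the layer of $n$ ends at $z$, where the layer of $m$ begins. Then $\rho_n(a_n+z)=\rho_m(a_m+z)$. Denote this value by $\ell$. Logarithmic differentiation gives

$$\frac{dz}{\ell}=\frac{dx_n-dx_m}{\rho_n-\rho_m}.$$

The movement of $z$ contributes $dz/\ell$ to $\mu_n\,dR_n^*$ and $-dz/\ell$ to $\mu_m\,dR_m^*$. This yields the first term of (3).

A last layer ends where $\rho_n(a_n+z)$ equals the water level $w$. With $x_0\triangleq-\ln w$, this endpoint contributes $dz/w=\mu_n(dx_n-dx_0)$. The last endpoints sum to $P$, so

$$dx_0=\frac{\sum_lk_l\mu_l\,dx_l}{\sum_lk_l\mu_l}.$$

Substitution yields the second term of (3) and proves (4).

For adjacent layers, (2) and $z\le P$ give

$$\frac1{\rho_n-\rho_m}=\frac{\mu_n(a_m+z)}{a_m-a_n}\le\frac{h}{\gamma_n-\gamma_m}.\tag{7}$$

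The second term of (3) is at most $K\min\{\mu_n,\mu_m\}\le Kh/\max\{\gamma_{n,1},\gamma_{m,1}\}\le Kh/d_{nm}$. The bound on $\kappa_{nm}$ follows.

By convexity, $h\le H$ on the segment $\mathbf x+\tau\mathbf v$, $0\le\tau\le1$. Integrating (4) gives (5), with $\bar\kappa_{nm}$ the average conductance. If translates are needed, take a convergent subsequence of these bounded averages. The left-hand side of (6) equals $\int_0^1\tau\,\mathbf v^T\nabla^2q\,\mathbf v\,d\tau$, and

$$\mathbf v^T\nabla^2q\,\mathbf v\ge\sum_{n<m}\kappa_{nm}(v_n-v_m)^2.$$

A function $\kappa(\tau)\in[0,M]$ with average $\bar\kappa$ satisfies $\int_0^1\tau\kappa\,d\tau\ge\bar\kappa^2/(2M)$. This proves (6). ■

*Lemma 2:* Suppose that $x_n\le x_n'$ for $n\notin S$ and that $s_n(\mathbf x)\le1\le s_n(\mathbf x')$ for $n\in S$. Then $\mathbf x\preceq\mathbf x'$.

*Proof:* Otherwise, $\mathbf v=\mathbf x'-\mathbf x$ has a negative minimum at some $n\in S$. Since $s_n(\mathbf x')\ge1$, we have $\bar s_n>0$. The right-hand side of (5) is then negative, while the left-hand side is nonnegative. ■

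Call a point a *lower barrier* if $\mathbf s\preceq\mathbf1$ there, and an *upper barrier* if $\mathbf s\succeq\mathbf1$. By Lemma 2, each update preserves the order $\preceq$. An iterate below an upper barrier, or above a lower barrier, remains so. Every lower barrier lies below $\mathbf x^\circ$.

The next lemma turns an error in the weights into a loss of utility. Its constants do not depend on the gaps between the gains.

*Lemma 3:* Let all gains lie in a compact interval $J\subset(0,\infty)$. There are $\epsilon_1,C>0$, depending only on $N,K,P,J$, with the following property. If $s_n(\mathbf x)=1$ for some $n$ and $U(\mathbf R^*(\boldsymbol\mu))\ge U^\circ-\epsilon$ with $0<\epsilon\le\epsilon_1$, then $\|\mathbf x-\mathbf x^\circ\|_\infty\le C\epsilon^{1/4}$.

*Proof:* Write $\mathbf R=\mathbf R^*(\boldsymbol\mu)$. Since $U$ is strongly concave on bounded sets, $\|\mathbf R-\mathbf R^\circ\|=O(\sqrt\epsilon)$.

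Order the users of one channel by increasing $a_i$. Superposition coding supports rates $r_i\ge0$ with power $z_N$, where $z_0=0$ and $z_i=(a_i+z_{i-1})e^{r_i}-a_i$. On bounded sets of rates, $z_N$ has bounded first and second derivatives, and $\partial z_N/\partial r_i\ge a_i$.

For each user $m$, select a channel that carries at least $R_m^\circ/K$ of its optimal rate. By (2), this amount is bounded away from zero. Let $\psi(\mathbf v)$ be the total power needed when $v_m$ is added to the selected rate of each user $m$. Then $\psi(\mathbf0)=P$, and $\mathbf R^\circ+\mathbf v\in\mathcal C$ for all small $\mathbf v$ with $\psi(\mathbf v)\le P$. Because $\boldsymbol\mu^\circ$ supports $\mathcal C$ at $\mathbf R^\circ$, it is parallel to $\nabla\psi(\mathbf0)$. Taylor's theorem gives a constant $C'$ such that

$$\mathbf R^\circ+\mathbf v-C'\|\mathbf v\|^2\mathbf1\in\mathcal C\quad\text{for all small }\mathbf v\perp\boldsymbol\mu^\circ.$$

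Write $\boldsymbol\mu=\beta\boldsymbol\mu^\circ+\boldsymbol\nu$ with $\boldsymbol\nu\perp\boldsymbol\mu^\circ$. If $\boldsymbol\nu\ne\mathbf0$, take $\mathbf v=\epsilon^{1/4}\boldsymbol\nu/\|\boldsymbol\nu\|$. The displayed point has weighted sum at most $\boldsymbol\mu\cdot\mathbf R$, so $\|\boldsymbol\nu\|=O(\epsilon^{1/4})\|\boldsymbol\mu\|$. Hence $\mu_m=\beta\mu_m^\circ(1+O(\epsilon^{1/4}))$ for every $m$. Finally, $\mu_n=1/R_n=\mu_n^\circ(1+O(\sqrt\epsilon))$, which forces $\beta=1+O(\epsilon^{1/4})$. ■

### B. Tail of the Number of Updates

We can now state the tail law.

*Theorem 4:* Fix $N\ge2$, $K\ge1$, $P>0$, initial weights $\boldsymbol\mu(0)\succ\mathbf0$, and a family $\mathcal F$ of index $b$. Under Rayleigh fading, there are $c,C,\epsilon_0>0$, depending only on these data, such that the following statements hold.

1) For $0<\epsilon\le\epsilon_0$ and $t\ge\ln(1/\epsilon)$,

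$$c\left(\frac{\ln(1/\epsilon)}t\right)^b\le\Pr\{T_\epsilon>t\}\le C\left(\frac{\ln(1/\epsilon)}t\right)^b.\tag{8}$$

The lower bound holds for every schedule, and the upper bound holds for every cyclic schedule.

2) Let $b=1$, and consider any schedule. For $0<\eta\le1$ and any integer $t\ge1$, with probability at least $c\eta/t$, each of the first $t$ iterates gives some user a rate below $\eta$. Moreover, $\mathbb E[T_\epsilon]=\infty$ for every $\epsilon>0$.

For a cyclic schedule and small $\epsilon$, the moment $\mathbb E[T_\epsilon^p]$ is therefore finite exactly when $p<b$.

The proof rests on two deterministic propositions. For each tree on $b+1$ users, take the largest $d_{nm}$ over its edges. Let $\delta_b\in(0,1)$ be the minimum of this quantity over all such trees.

*Proposition 5:* For every channel, every cyclic schedule of index $b$, and $0<\epsilon\le1/4$,

$$T_\epsilon\le\frac{C}{\delta_b}\left(\|\mathbf x(0)-\mathbf x^\circ\|_\infty+\ln\frac1\epsilon\right),$$

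where $C$ depends only on $N$ and $K$.

*Proof:* Join $n$ and $m$ when $d_{nm}<\delta_b$, and call the connected components *groups*. Each group has at most $b$ users, so it lies in a block.

We first bound the error in the weights. Put $\Lambda=9KN^2/\delta_b$. For a group $V$ and $|\theta|\le1$, we have $h(\mathbf x^\circ+\theta\mathbf1_V)\le3N$. Only conductances between different groups enter (5) for this displacement, so

$$\|\mathbf s(\mathbf x^\circ+\theta\mathbf1_V)-\mathbf1\|_\infty\le\Lambda|\theta|.$$

Suppose that $\|\mathbf x-\mathbf x^\circ\|_\infty\le Y$ when a sweep begins. This remains true, since $\mathbf x^\circ\pm Y\mathbf1$ are barriers. Take $\theta=\min\{Y,1\}/(2\Lambda)$. Then $e^Y(1-\Lambda\theta)\ge1\ge e^{-Y}(1+\Lambda\theta)$. By (1), the points

$$\mathbf x^\circ+Y\mathbf1-\theta\mathbf1_V\qquad\text{and}\qquad\mathbf x^\circ-Y\mathbf1+\theta\mathbf1_V$$

are an upper and a lower barrier, respectively. By Lemma 2, updating a block that contains $V$ places the iterate between them, and it stays there. A sweep thus replaces $Y$ by $Y-\theta$. For $0<\eta\le1/4$, the error is at most $\eta$ after $O(\Lambda(\|\mathbf x(0)-\mathbf x^\circ\|_\infty+\ln(1/\eta)))$ sweeps. From then on, $h\le3N$ and $q-q^\circ\le4N\eta$.

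We next bound the error in the rates, without using the conductances inside groups, which may be arbitrarily large. Consider an update from $\mathbf x$ to $\mathbf x'=\mathbf x+\mathbf v$. For $n$ in a group $V$, let $\phi_n=\sum_{m\notin V}f_{nm}$. Since $\nabla q(\mathbf x')\cdot\mathbf v=0$, (6) gives

$$\|\boldsymbol\phi\|_1^2\le\frac{C_1}{\delta_b}\bigl(q(\mathbf x)-q(\mathbf x')\bigr).\tag{9}$$

For each $n$, either $s_n(\mathbf x')=1$ or $v_n=0$. In both cases, (5) and the triangle inequality give

$$|s_n(\mathbf x')-1|\le|s_n(\mathbf x)-1|+|\phi_n|-\sum_{m\in V\setminus\{n\}}\bar\kappa_{nm}(|v_n|-|v_m|).$$

The last terms cancel when summed over $V$. Therefore, the residual $\sum_{n\in V}|s_n-1|$ grows by at most $\sum_{n\in V}|\phi_n|$ in one update. It also vanishes at least once in every sweep. If $q$ decreases by $\Delta q$ during a sweep, (9) and the Cauchy–Schwarz inequality show that $\|\mathbf s-\mathbf1\|_1^2\le C_2\Delta q/\delta_b$ at its end.

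One of the next $\lceil1/\delta_b\rceil$ sweeps has $\Delta q\le4N\eta\delta_b$. Choose $\eta$ to be a sufficiently small constant multiple of $\epsilon$. At the end of that sweep, $\|\mathbf s-\mathbf1\|_1^2\le\epsilon\le1/4$. By weak duality,

$$U^\circ-U(\mathbf R^*)\le q-U(\mathbf R^*)=\sum_n(s_n-1-\ln s_n)\le\|\mathbf s-\mathbf1\|_1^2\le\epsilon.\qquad■$$

For the lower bound, choose a set $Q$ of $b+1$ users that lies in no block. Label two of them 1 and 2, with $\mu_1(0)\ge\mu_2(0)$. Put $A=P\max\{1,e\|\boldsymbol\mu(0)\|_\infty\}$. We call a channel *$\delta$-hard* if it has three properties:

1) For $n\in Q$, we have $a_{n,1}\in[A,2A]$ and $a_{1,1}\le a_{n,1}\le(1+\delta)a_{1,1}$.
2) For $n\in Q$ and $j\ge2$, we have $a_{n,j}\in[3A,4A]$.
3) For $n\notin Q$ and all $j$, we have $a_{n,j}\in[5A,6A]$.

*Proposition 6:* There are $c,C,\delta_0,\epsilon_0>0$, depending only on $N,K,P,\boldsymbol\mu(0)$, such that every schedule on every $\delta$-hard channel with $\delta\le\delta_0$ satisfies

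$$T_\epsilon\ge\frac c\delta\ln\frac1\epsilon\qquad(0<\epsilon\le\epsilon_0).\tag{10}$$

If $b=1$, it also satisfies $\min_nR_n^*(\boldsymbol\mu(t))\le C\delta t$ for all $t\ge1$.

*Proof:* The sum rate is at most $P/A\le1$. Hence $\boldsymbol\mu^\circ\succeq\mathbf1$ and $h(\boldsymbol\mu(0))\le1/e$. Thus $\mathbf x(0)+\mathbf1$ is a lower barrier, and $\mathbf x(0)\preceq\mathbf x^\circ-\mathbf1$.

For $n\in Q$ and $j\ge2$, the water level always satisfies $w\le\rho_n(a_{n,1}+P)\le\rho_na_{n,j}$. The users in $Q$ are therefore served only on channel 1, where their nonempty layers are consecutive. By the equality in (7), two adjacent users in $Q$ have conductance at least $1/(3\delta)$ whenever their weights are at least $1/3$.

In contrast, $d_{nm}$ is bounded away from zero for $n\in Q$ and $m\notin Q$. There is thus a constant $L\ge1$, independent of $\delta$, such that

$$\sum_{n\in Q}\Bigl(s_n+\sum_{m\notin Q}\kappa_{nm}\Bigr)\le L\qquad\text{whenever }h\le2N.\tag{11}$$

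Let $0<y\le y_0\triangleq1/(4L)$. Update any block $S$ starting from $\mathbf x^\circ-y\mathbf1_Q$, and write the result as $\mathbf x^\circ-\mathbf u$. The barriers $\mathbf x^\circ-y\mathbf1$ and $\mathbf x^\circ$ show that $\mathbf u\in[0,y]^N$. Also, $u_n=y$ on the nonempty set $Q\setminus S$. We claim that

$$u_n\ge(1-3bL\delta)y\qquad\text{for all }n\in Q.\tag{12}$$

Sort the values $u_n$, $n\in Q$, and consider a gap $\Delta>0$ between consecutive values. It splits $Q$ into a lower part $Q_1\subseteq S$ and an upper part $Q_2$. Along the segment $\mathbf x^\circ-\tau\mathbf u$, $0\le\tau\le1$, define

$$\sigma_i(\tau)=\sum_{n\in Q_i}s_n,\qquad F(\tau)=\sum_{n\in Q_1,\,m\in Q_2}\kappa_{nm}(u_m-u_n)\ge0.$$

By (4) and (11), $|\sigma_1'-F|\le Ly$ and $|\sigma_2'+F|\le Ly$. Since $\sigma_1(0)=\sigma_1(1)=|Q_1|$, we obtain $\int_0^1F\,d\tau\le Ly$. It follows that both $\sigma_i$ are at least $1-2Ly\ge1/2$ on the whole segment.

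Both parts therefore always have a nonempty layer, so some user in $Q_1$ is adjacent to some user in $Q_2$. This gives $F\ge\Delta/(3\delta)$, and hence $\Delta\le3L\delta y$. There are at most $b$ gaps, which proves (12).

Take $\delta_0=1/(6bL)$. Since updates preserve order, induction yields

$$\mathbf x(t)\preceq\mathbf x^\circ-y_0(1-3bL\delta)^t\mathbf1_Q$$

for every schedule. At $t=T_\epsilon$, Lemma 3 gives $y_0(1-3bL\delta)^{t}\le C\epsilon^{1/4}$. This proves (10) for sufficiently small $\epsilon_0$.

Now let $b=1$, so that $Q=\{1,2\}$. By Lemma 2, an update from a lower barrier does not lower any weight. By (5), it does not raise $s_m$ for any user $m$ outside the block. All iterates are therefore lower barriers, and they increase while staying below $\mathbf x^\circ$.

We claim that $\sigma\triangleq s_1+s_2$ is at most $1+L\delta t$ after $t$ updates. Initially $\sigma\le1$, and blocks disjoint from $Q$ do not increase it. Suppose that a block contains $n\in Q$, and let $m$ be the other member of $Q$. If $s_m=0$ after the update, then $\sigma=1$.

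Otherwise, split the displacement into two moves. First raise $x_n$, and then raise the weights outside $Q$. The second move does not increase $\sigma$. Neither move increases $s_m$, so user $m$ has a nonempty layer throughout. In the first move, (4) gives

$$\frac{d\sigma}{dx_n}=s_n+\sum_{l\notin Q}\kappa_{nl}\le L,$$

and this derivative vanishes while the layer of $n$ is empty. Both layers are nonempty only if $\mu_2/\mu_1=(a_{2,1}+z)/(a_{1,1}+z)$ for some $z>0$. This confines $x_2-x_1$ to $(0,\delta)$. Thus $\sigma$ increases by at most $L\delta$, proving the claim.

Until a member of $Q$ is updated, user 2 has rate zero. After $n\in Q$ is updated, $s_n=1$, so the other member has $s_m\le L\delta t$. This bound persists until the next update that meets $Q$. Finally, $R_m^*\le s_m/\mu_m(0)$. ■

If the gains of $Q$ on channel 1 are evenly spread over their allowed range and all other gains are well separated, then $\delta_b=\Theta(\delta)$. Propositions 5 and 6 therefore also match in the worst case.

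*Proof of Theorem 4:* The density of $a_{n,j}$ is bounded below on $[A,6A]$. Being $\delta$-hard confines $b$ of these variables to intervals of length of order $\delta$, and the others to fixed intervals. Its probability is therefore at least $c'\delta^b$. Choosing $\delta$ to be a small constant multiple of $\ln(1/\epsilon)/t$ in (10) proves the lower bound in (8).

For $b=1$, choosing $\delta$ to be a small constant multiple of $\eta/t$ proves the statement on the minimum rate. On hard channels, every rate is at most one, and (2) gives $U^\circ\ge-C'$. An iterate with a rate below $\eta=e^{-C'-\epsilon}$ is thus not $\epsilon$-optimal. Hence $\Pr\{T_\epsilon>t\}\ge c\eta/t$, and the sum over $t$ diverges.

For the upper bound, let $\Gamma=\max_{n,j}|\ln g_{n,j}|$. By (2) and $C_n\le P\max_jg_{n,j}$, we have $\|\mathbf x(0)-\mathbf x^\circ\|_\infty=O(1+\Gamma)$.

If $\delta_b\le\xi$, there are a tree on $b+1$ users and a channel $j$ for each of its edges $\{n,m\}$ such that $|\gamma_{n,j}-\gamma_{m,j}|\le\xi$. These $b$ constraints form a forest on the independent variables $\gamma_{n,j}$, whose common density is bounded by some $M$. Conditional on any one variable, the constraints hold with probability at most $(2M\xi)^b$. To see this, make that variable a root and integrate out the leaves successively.

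Since $\Pr\{|\ln g_{n,j}|\ge k\}\le2e^{-k}$, a union bound gives

$$\Pr\{\delta_b\le\xi,\ \Gamma\ge k\}=O(\xi^be^{-k}).\tag{13}$$

Apply Proposition 5 on each event $k\le\Gamma<k+1$. We obtain

$$\Pr\{T_\epsilon>t\}\le C''\sum_{k\ge0}e^{-k}\left(\frac{k+1+\ln(1/\epsilon)}t\right)^b,$$

which proves the upper bound in (8). ■

The infinite mean can be avoided without giving up the layered structure. After $N$ subroutine calls to find the $C_n$, (2) places $\mathbf x^\circ$ in a cube of side $\ln N$, on which $q$ varies by $O(N^2)$. Also, $h(\boldsymbol\mu)\ge\boldsymbol\mu\cdot\mathbf R^\circ$ gives

$$q(\mathbf x^\circ+\mathbf v)-q^\circ\ge\sum_n(e^{v_n}-1-v_n).$$

By (5), a dual gap of order $(\epsilon\delta_1)^2$ suffices for accuracy $\epsilon$. For fixed $N$ and $K$, the standard ellipsoid method [14] reaches this gap in $O(\ln(1/(\epsilon\delta_1)))$ calls. By (13), the mean of this number is $O(\ln(1/\epsilon))$.

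## IV. Systems With Many Users

Theorem 4 describes rare channels. When many users share each channel, however, some adjacent users must have close rates, so large conductances cannot be avoided. Let $R_\Sigma\triangleq\sum_nR_n^\circ$, which is at most $K\ln(1+P\max_{n,j}g_{n,j})$.

*Theorem 7:* Suppose that $\boldsymbol\mu^\circ$ is regular, which holds with probability one under Rayleigh fading. Let $W=\sum_{n<m}\kappa_{nm}(\boldsymbol\mu^\circ)$. From any $\boldsymbol\mu(0)\prec\boldsymbol\mu^\circ$, the round-robin algorithm satisfies

$$\liminf_{\epsilon\to0}\frac{T_\epsilon}{\ln(1/\epsilon)}\ge\frac W4.$$

If $N\ge4K$, then $W\ge N^3/(32KR_\Sigma)$.

*Proof:* At an irregular point, the line of some empty layer $(n,j)$ touches the lower envelope in Theorem 8. Suppose that this happens at $\boldsymbol\mu^\circ$. Decreasing $g_{n,j}$ removes the contact and leaves the envelope, the rates, and hence $\boldsymbol\mu^\circ$ unchanged. Given the other gains, such a contact therefore occurs for at most one value of $g_{n,j}$. This proves almost sure regularity.

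Let $D$ be diagonal with $D_{nn}=1+\sum_{m\ne n}\kappa_{nm}$, and let $B$ be the strictly lower triangular part of $(\kappa_{nm})$, all at $\boldsymbol\mu^\circ$. By (4) and the implicit function theorem, a sweep has Jacobian $(D-B)^{-1}B^T$ at $\mathbf x^\circ$.

The network is connected, because every user has a nonempty layer and the owners of last layers are joined in (3). The spectral radius of $D^{-1}(B+B^T/\lambda)$ is below one at $\lambda=1$ and tends to infinity as $\lambda\to0$. By Theorem 10, there are $\lambda\in(0,1)$ and $\mathbf v\succ\mathbf0$ with

$$D\mathbf v=B\mathbf v+B^T\mathbf v/\lambda.$$

Thus $\mathbf v$ is an eigenvector of the Jacobian with eigenvalue $\lambda$. Dividing row $n$ by $v_n$ and summing gives

$$N+2W=\sum_{m<n}\kappa_{nm}\left(\frac{v_m}{v_n}+\frac{v_n}{\lambda v_m}\right)\ge\frac{2W}{\sqrt\lambda}.$$

Hence $\ln(1/\lambda)\le N/W$.

Fix $0<\lambda'<\lambda$. For all small $\eta>0$, a sweep maps $\mathbf x^\circ-\eta\mathbf v$ below $\mathbf x^\circ-\lambda'\eta\mathbf v$, and $\mathbf x(0)\preceq\mathbf x^\circ-\eta\mathbf v$. By order preservation, the iterates during the first $k$ sweeps lie below $\mathbf x^\circ-(\lambda')^k\eta\mathbf v$. Lemma 3 now shows that the limit inferior is at least $N/(4\ln(1/\lambda'))$. Letting $\lambda'\to\lambda$ proves the first bound.

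At least $N/2$ users have $R_n^\circ\le2R_\Sigma/N$. Layers are ordered by $\rho_n=R_n^\circ$, so the nonempty layers of these users are consecutive in each channel. Over all channels, they form $p\ge N/2-K\ge N/4$ adjacent pairs. The rate differences of these pairs sum to at most $2KR_\Sigma/N$. By (3) and the Cauchy–Schwarz inequality, $W\ge p^2N/(2KR_\Sigma)$. ■

The cubic order cannot be increased. Take $K=1$ and $\gamma_{n,1}=1/4+n/(4N)$, so that $R_\Sigma\le\ln2$. Every layer is nonempty at the optimum, which is therefore regular, and each user has at most two neighbors. Proposition 1 gives $D_{nn}\le17N^2$, so the Jacobian of a sweep has maximum norm at most $1-1/(17N^2)$. The iterates converge by the proof of Proposition 5. For starts below $\boldsymbol\mu^\circ$, all limit points of $T_\epsilon/\ln(1/\epsilon)$ as $\epsilon\to0$ thus lie between $N^3/(128\ln2)$ and $17N^3$.

## V. Conclusion

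For proportional fairness on the parallel Gaussian BC with Rayleigh fading, we have determined the running-time tail of exact cyclic Gauss–Seidel updating from fixed initial weights, up to constant factors, for every block structure. Its exponent depends only on which sets of users can be updated together. Reordering the updates cannot improve the exponent, and disjoint blocks always leave the mean infinite.

The constants have not been optimized. The lower constant is small because our hard channels have weak gains, so the tail law is consistent with the fast typical runs reported in [1]. Over-relaxation, rescaling of all weights, and inexact updates are not covered by the analysis.

## Appendix

The following known results are used in Sections III and IV.

*Theorem 8 (Weighted Sum Rate Solution [2], [15]):* Let $\boldsymbol\mu\succ\mathbf0$, and let $w$ be the unique solution of

$$\sum_j\max\Bigl\{0,\ \max_n(w\mu_n-a_{n,j})\Bigr\}=P.$$

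For channel $j$, consider the lower envelope on $z\ge0$ of the constant $w$ and the lines $(a_{n,j}+z)/\mu_n$. Let the layer $I_{n,j}$ be the set on which line $n$ alone attains the envelope. Then

$$R_n^*(\boldsymbol\mu)=\sum_j\int_{I_{n,j}}\frac{dz}{a_{n,j}+z}.$$

These rates are achieved by superposition coding with powers $|I_{n,j}|$.

*Theorem 9 (Semialgebraic Sets [16, Ch. 2]):* A subset of $\mathbb R^N$ defined by finitely many polynomial inequalities, Boolean operations, and real quantifiers is semialgebraic. Its boundary lies in the zero set of a nonzero polynomial.

*Theorem 10 (Perron–Frobenius [13, Ch. 2]):* The spectral radius of an irreducible nonnegative matrix is an eigenvalue with a strictly positive eigenvector.
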